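# The Computational Cost of Utility Ambiguity: Tight Bounds for Portfolio Selection under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust decision models with nonconcave utilities are usually solved by mixed integer programming. We determine, up to a constant factor, the exponent of the running time needed to find an $\epsilon$-optimal long-only portfolio in such a model, given finitely many scenarios with bounded outcomes. The lower bounds assume the Gap Exponential Time Hypothesis (Gap-ETH). For a single piecewise $C^2$ utility, the exponent is bounded if the utility is convex or concave, is $\Theta(1/\epsilon^2)$ if it has both a convex and a concave corner, and is $\Theta(1/\epsilon)$ otherwise. We then consider utility sets that have a Slater point and are described by continuous bounds on marginal utility and finitely many piecewise $C^1$ auxiliary conditions. For every such set, the exponent is $\Theta(1/\epsilon^2)$ as soon as the conditions exclude the least utility allowed by the bounds. If a set of this kind is mixed with weight $\kappa$ into an S-shaped reference utility with Lipschitz derivative, the exponent is $\Theta(1/\epsilon+\kappa^2/\epsilon^2)$, uniformly in $\epsilon$ and $\kappa$.

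**Key Words:** Preference Robust Optimization, Nonconcave Utility, Portfolio Optimization, Approximation Scheme, Computational Complexity

## 1 Introduction

Expected utility theory ranks random outcomes by a utility function that can seldom be elicited exactly. A robust decision maker (DM) therefore specifies a set $\mathfrak U$ of plausible utilities and judges each decision by its worst expected utility. For portfolio selection this gives

$$\max_{x\in\mathcal S_n}\ \min_{u\in\mathfrak U}\ \sum_{k=1}^K p_k\,u(x^T\xi^k). \tag{RVM}$$

Here $\mathcal S_n$ is the unit simplex, $p_k$ is the probability of scenario $k$, and $\xi^k\in[0,1]^n$ lists the rescaled outcomes of the $n$ assets.

With concave utilities, (RVM) is a convex program (Armbruster and Delage (2015); Hu and Mehrotra (2015)). Concavity, however, excludes the risk seeking over losses described by prospect theory (Tversky and Kahneman (1992)). Hu, Bansal and Mehrotra (2015) removed this restriction. They described $\mathfrak U$ by bounds on marginal utility and by auxiliary linear conditions, and approximated the model by a mixed integer program. They found that program difficult to solve and left more efficient methods to future research.

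We ask how efficient any method can be, and how much of the difficulty comes from nonconcavity and how much from ambiguity. Let $e(\mathfrak U,\epsilon)$ be the best exponent of the running time for additive accuracy $\epsilon$. Our contributions are as follows, with all lower bounds conditional on Gap-ETH.

(i) We determine the order of $e$ for every piecewise $C^2$ utility and for the Tversky–Kahneman power utility. Every continuous utility that is neither convex nor concave has $e=\Omega(1/\epsilon)$.

(ii) Under the regularity assumptions (A1)–(A3) below, every set of the Hu–Bansal–Mehrotra type has $e=\Theta(1/\epsilon^2)$, unless its auxiliary conditions have no effect on the objective.

(iii) When such a set is mixed with weight $\kappa$ into an S-shaped reference utility with Lipschitz derivative,
$$e=\Theta\Big(\frac1\epsilon+\frac{\kappa^2}{\epsilon^2}\Big).$$
The first term is the cost of nonconcavity, and the second is the cost of ambiguity.

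(iv) The bounds in (ii) and (iii) are attained by solving a family of linear programs.

The reason for the two terms is the following. An equally weighted portfolio of $s$ independent assets fluctuates on the scale $s^{-1/2}$. A smooth utility responds to this fluctuation at second order, so accuracy $\epsilon$ can force a search for about $1/\epsilon$ assets. An ambiguous set responds at first order. Even when all its data are smooth, it supplies for each $s$ a worst-case utility that oscillates on the scale $s^{-1/2}$.

### 1.1 Literature Review on Nonconcave Utility Maximization

Later work on preference robust optimization includes piecewise linear approximation under moment-type conditions (Guo et al. (2024)) and elicitation of Lipschitz utilities (Chen et al. (2026)). Luxenberg et al. (2022) give local methods for prospect theory portfolios. Udell and Boyd (2013) show that maximizing a sum of sigmoids over a polyhedron is NP-hard.

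Our upper bounds use Maurey's sampling argument (Pisier (1981)), which underlies many approximation schemes on the simplex; see also de Klerk et al. (2008). The mixture selection scheme of Cheng et al. (2015) applies to (RVM) with Lipschitz utilities and gives the exponent $O(\epsilon^{-2}\log(1/\epsilon))$. They also exclude a fully polynomial scheme for a particular objective. Thus the existence of a scheme, and in essence the upper bound $O(1/\epsilon^2)$, are known.

The closest lower bound is due to Diakonikolas et al. (2020). Under randomized Gap-ETH, they show that proper agnostic learning of halfspaces with $L_\infty$ margin $\gamma$ needs an exponent of order $1/\gamma^2$. Their loss is a threshold function, and the additive gap in their reduction shrinks with the instance size. From their work we borrow the idea of testing a matching of consistency conditions by one sum with random signs. Encoding a constraint system by linear consistency conditions and a quadratic objective is older (Bellare and Rogaway (1995)). We know of no earlier tight lower bound for (RVM) with a prescribed utility or utility set.

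### 1.2 Organization of this paper

Section 2 states the assumptions and the three main theorems, and Section 3 applies them to examples. Section 4 proves the upper bounds. Section 5 gives a general reduction and applies it to a single utility. Section 6 treats utility sets through the Lagrangian dual and closes with remarks. Known results and three technical proofs are in the appendices.

## 2 Utility Set: Assumptions and Main Results

A *utility* is a continuous nondecreasing function $u$ on $[0,1]$ with $u(0)=0$ and $u(1)=1$. A *utility set* is a nonempty set of utilities that is compact in the uniform norm. For a finite positive measure $\nu$ on $[0,1]$, with mass $|\nu|$, write
$$\langle u,\nu\rangle:=\int u\,d\nu,\qquad V(\nu):=\min_{u\in\mathfrak U}\langle u,\nu\rangle .$$
The gain from a fair gamble with stake $h$ is
$$\Delta_hu(t):=\tfrac12\big(u(t+h)+u(t-h)\big)-u(t).$$

The set $\mathfrak U$ is fixed. An instance consists of rational $p_k$ and $\xi^k$ and has bit length $N$. For $\epsilon\in(0,1]$, let $e(\mathfrak U,\epsilon)$ be the infimum of the numbers $a\ge1$ for which some deterministic algorithm finds an $\epsilon$-optimal solution of every instance in time $O(N^a)$. The algorithm and its leading constant may depend on $\mathfrak U$ and $\epsilon$. We write $e(u,\epsilon)$ when $\mathfrak U=\{u\}$. Constants in our bounds on $e$ may depend on the given utility and utility set, but not on $\epsilon$ or on the parameter $\kappa$ below.

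Gap-ETH is stated in Appendix A. It is used only for lower bounds.

### 2.1 Classification of Utilities and Utility Sets

**Theorem 2.1** *Assume Gap-ETH, and let $u$ be a utility.*

*(a) If $u$ is convex or concave, then $e(u,\epsilon)=O(1)$.*

*(b) Otherwise $e(u,\epsilon)=\Omega(1/\epsilon)$. If in addition $u+Lt^2$ is convex or $u-Lt^2$ is concave for some $L\ge0$, then $e(u,\epsilon)=\Theta(1/\epsilon)$.*

*(c) Let $u$ be Hölder continuous of order $\gamma\in(0,1]$. Suppose there are $t_-,t_+\in(0,1)$ and $c>0$ such that, for all small $h>0$,*
$$\Delta_hu(t_-)\le-ch^\gamma,\qquad \max_{|t-t_+|\le h}\Delta_hu(t)\ge ch^\gamma. \tag{2.1}$$
*Then $e(u,\epsilon)=\Theta(\epsilon^{-2/\gamma})$.*

Suppose $u$ is $C^2$ on each of finitely many closed intervals covering $[0,1]$. If $u'$ jumps both up and down, then (c) applies with $\gamma=1$. Otherwise (a) or the tight form of (b) applies. So the theorem classifies all piecewise $C^2$ utilities.

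The sets of Hu, Bansal and Mehrotra (2015) have the form
$$\mathfrak U=\Big\{u\text{ an absolutely continuous utility}:\ g_1\le u'\le g_2\text{ a.e.},\ \int\varphi^i\,du\le c_i,\ i=1,\dots,M\Big\}. \tag{2.2}$$
We use the following assumptions.

(A1). The functions $g_1,g_2$ are continuous on $[0,1]$, and $0\le g_1<g_2$.

(A2). Finitely many *knots* (possibly none) cut $(0,1)$ into open *pieces*. On each piece, every $\varphi^i$ agrees with a function that is $C^1$ on the closure of the piece.

(A3). Some $\hat u\in\mathfrak U$ has $g_1<\hat u'<g_2$ a.e. and $\int\varphi^i\,d\hat u<c_i$ for all $i$.

Assumption (A2) covers moment conditions and comparisons between finite lotteries. The set (2.2) is convex and compact. Without the auxiliary conditions, it would have the least and greatest elements
$$\underline u(t)=\max\Big\{\int_0^tg_1,\ 1-\int_t^1g_2\Big\},\qquad \overline u(t)=\min\Big\{\int_0^tg_2,\ 1-\int_t^1g_1\Big\}.$$
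We call $\mathfrak U$ *informative* if $\underline u\notin\mathfrak U$. If it is not informative, then $V(\nu)=\langle\underline u,\nu\rangle$ for every $\nu$, and the auxiliary conditions can be deleted.

**Theorem 2.2** *Assume Gap-ETH, and let (2.2) satisfy (A1)–(A3).*

*(a) If $\mathfrak U$ is informative, then $e(\mathfrak U,\epsilon)=\Theta(1/\epsilon^2)$.*

*(b) If $\mathfrak U$ is not informative and $g_1,g_2$ are Lipschitz, then $e(\mathfrak U,\epsilon)$ is $O(1)$ when $\underline u$ is convex, and $\Theta(1/\epsilon)$ otherwise.*

### 2.2 Computational Cost of Increased Ambiguity

For a reference utility $u_\#$, let
$$\mathfrak U(\kappa):=\{(1-\kappa)u_\#+\kappa u:\ u\in\mathfrak U\},\qquad \kappa\in[0,1].$$
When $u_\#\in\mathfrak U$, Hu, Bansal and Mehrotra (2015, Theorem 2.6) show that the loss in optimal value is increasing and concave in $\kappa$. The next theorem gives the cost in running time. It does not require $u_\#\in\mathfrak U$.

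**Theorem 2.3** *Assume Gap-ETH. Let (2.2) be informative and satisfy (A1)–(A3), and let $u_\#$ have a Lipschitz derivative.*

*(a) If $u_\#$ is neither convex nor concave, then, uniformly in $\kappa\in[0,1]$ and $\epsilon\in(0,1]$,*
$$e(\mathfrak U(\kappa),\epsilon)=\Theta\big(1/\epsilon+\kappa^2/\epsilon^2\big).$$

*(b) If $u_\#$ is strongly concave, there are $c,C>0$ such that $e(\mathfrak U(\kappa),\epsilon)$ is $O(1)$ for $\epsilon\ge C\kappa^2$, and $\Theta(\kappa^2/\epsilon^2)$ for $\epsilon\le c\kappa^2$.*

In case (a), ambiguity does not change the order of the exponent while $\kappa\le\sqrt\epsilon$. In case (b), changing $\epsilon$ by a constant factor moves the exponent from $O(1)$ to order $1/\kappa^2$.

## 3 Application in Portfolio Optimization

**A single answer.** Under the bounds $0\le u'\le2$ alone, the worst utility is the convex function $\max\{0,2t-1\}$, and some single asset is optimal. Suppose the DM then states a preference for the sure outcome $1/2$ over a $1/4$ chance of outcome $1$. This adds the condition $u(1/2)\ge1/4$. Assumption (A3) holds with $\hat u(t)=t$, and the set is informative. Under Gap-ETH, one answer raises the exponent from $O(1)$ to $\Theta(1/\epsilon^2)$.

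**Moment conditions.** The example of Hu, Bansal and Mehrotra (2015, Section 6) has outcomes in $[0,2]$ and an S-shaped $u_\#$ with Lipschitz derivative. Its largest set requires $u_\#'/2\le u'\le2u_\#'$, a first moment in $[0.9,1]$ and a second moment in $[0.8,1]$. The second moment of $\underline u$ is about $1.27$, so the set is informative. Using the upper slope on approximately $[0.87,1.29]$ and the lower slope elsewhere gives moments of about $0.93$ and $0.98$. Mixing this utility with a little of $u_\#$ verifies (A3). Under Gap-ETH, the exponent is $\Theta(1/\epsilon)$ for $u_\#$ and $\Theta(1/\epsilon^2)$ for the set.

**Power utility.** Up to normalization, the Tversky–Kahneman utility is $(t-t_0)^\gamma$ above a reference point $t_0\in(0,1)$ and $-\lambda(t_0-t)^\gamma$ below it, with $0<\gamma<1<\lambda$. Then
$$\Delta_hu(t_0)=-\tfrac12(\lambda-1)h^\gamma,\qquad \Delta_hu(t_0-h)=\lambda(1-2^{\gamma-1})h^\gamma .$$
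By Theorem 2.1(c), its exponent under Gap-ETH is $\Theta(\epsilon^{-2/\gamma})$.

## 4 Approximation by Linear Programs

Call $x^0\in\mathcal S_n$ an *$s$-center* if it is the average of $s$ unit vectors, with repetition allowed. There are at most $n^s$ centers. For a center $x^0$ and an integer $J\ge s$, consider

$$\max_{x,\pi}\ V\Big(\sum_{k=1}^K\sum_{j=0}^Jp_k\pi_{kj}\,\delta_{j/J}\Big) \tag{4.1a}$$
$$\text{s.t.}\quad x\in\mathcal S_n,\qquad \pi_k\in\mathcal S_{J+1},\qquad \sum_j\pi_{kj}\,j/J=x^T\xi^k\quad(k=1,\dots,K), \tag{4.1b}$$
$$\sum_{k,j}p_k\pi_{kj}\big(j/J-(x^0)^T\xi^k\big)^2\le1/s. \tag{4.1c}$$

This program replaces each outcome by a lottery with the same mean, and (4.1c) limits the variance of the lotteries. The constraints are linear and the objective is concave. Let $\omega$ be a common nondecreasing modulus of continuity of $\mathfrak U$.

**Theorem 4.1** *Let $G$ be concave and nondecreasing on $[0,\infty)$, and let $Y$ range over random variables in $[0,1]$.*

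*(a) Suppose $\mathbb E u(Y)-u(\mathbb EY)\le G(\operatorname{Var}Y)$ for all $Y$ and all $u\in\mathfrak U$. Solve (4.1) for every $s$-center, and take $x$ from a program of largest value. Then $x$ is within $G(1/s)+\omega(1/J)$ of optimal for (RVM).*

*(b) Suppose $\mathfrak U=\{u\}$ and $u(\mathbb EY)-\mathbb Eu(Y)\le G(\operatorname{Var}Y)$ for all $Y$. Then the best $s$-center is within $G(1/s)$ of optimal.*

*In either case, $G(1/s)<\epsilon$ implies $e(\mathfrak U,\epsilon)\le s+O(1)$, with an absolute constant.*

*Proof:* Let $x^*$ be optimal, and form a random center $x^0$ by drawing $s$ assets independently from $x^*$. Then $(x^0)^T\xi^k$ has mean $(x^*)^T\xi^k$ and variance at most $1/(4s)$. Averaging over $x^0$ proves (b).

It also follows that some center satisfies $\sum_kp_k((x^0-x^*)^T\xi^k)^2\le1/(4s)$. Let $\pi_k$ have mean $(x^*)^T\xi^k$ and be supported on two adjacent grid points. Its variance is at most $1/(4J^2)$. So $(x^*,\pi)$ is feasible for this center, and its value is at least the optimum of (RVM) minus $\omega(1/J)$.

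Conversely, let $(x,\pi)$ be feasible for any center. The variances $v_k$ of the lotteries satisfy $\sum_kp_kv_k\le1/s$. Replacing the lotteries by their means lowers each expected utility by at most $\sum_kp_kG(v_k)\le G(1/s)$. This proves (a).

Finally, take $J$ large and replace $\mathfrak U$ by a sufficiently fine finite net of rational piecewise linear functions. Neither choice depends on the instance, and (4.1) becomes a linear program of polynomial size. $\square$

**Proof of the upper bounds in Section 2.** For Theorem 2.1, take $G=0$ in part (a) and $G(v)=Lv$ in part (b). In part (c), take $G(v)=bv^{\gamma/2}$, where $b$ is the Hölder constant.

For the set (2.2), let $b=\max g_2$. Theorem 2.2(a) uses $G(v)=b\sqrt v$. Theorem 2.2(b) is derived from Theorem 2.1 in Section 6. If $u_\#'$ is $L$-Lipschitz, Theorem 2.3(a) uses $G(v)=Lv/2+\kappa b\sqrt v$.

In Theorem 2.3(b), there is $l>0$ such that every $u\in\mathfrak U(\kappa)$ satisfies
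$$\mathbb Eu(Y)-u(\mathbb EY)\le\kappa b\sqrt v-(1-\kappa)lv,\qquad v=\operatorname{Var}Y .$$
So we may take $G(v)=\kappa b\sqrt v$. We may also take $G$ to be a constant of order $\kappa^2$, with $s=1$. Indeed, for $\kappa\le1/2$ the right side is at most $\kappa^2b^2/(2l)$, and for $\kappa>1/2$ the left side is at most $1\le4\kappa^2$. $\square$

**Remark 4.2** Theorem 4.1(a) remains true with linear side constraints on $x$, since the centers need not be feasible. It also shows that any utility set in which every $u-Lt^2$ is concave has exponent $O(1+L/\epsilon)$. A one-sided curvature bound is therefore enough to avoid the exponent $1/\epsilon^2$.

## 5 A General Reduction and Lower Bounds for a Single Utility

### 5.1 Reduction from Satisfiability

Fix an integer $s\ge1$, put $\sigma=s^{-1/2}$, and let $Z_s$ be the average of $s$ independent fair signs. A *gauge* is a concave nondecreasing function $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=0$. Formulas, and the meaning of *far from satisfiable*, are as in Appendix A. The following lemma is proved in Appendix B.

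**Lemma 5.1** *There are constants $\eta\in(0,1)$ and $C_0\ge1$, independent of $s$, with the following property. Given a formula whose number $m$ of clauses is a multiple of $s$, one can either certify that it is unsatisfiable, or construct finitely supported rational random vectors $R,P\in[-1,1]^n$ such that:*

*(a) if the formula is satisfiable, then for some $x\in\mathcal S_n$ we have $x^TP=0$, and $x^TR$ is distributed as $Z_s$;*

*(b) if the formula is far from satisfiable, then for every $x\in\mathcal S_n$ and every gauge $\Gamma$,*
$$\mathbb E\,\Gamma\big((x^TR)^2\big)\le\Gamma\big((1-\eta)\sigma^2\big)+C_0\,\mathbb E\,\Gamma\big((x^TP)^2\big).$$

*The running time is at most $C_s2^{O(m/s)}$, where $C_s$ depends on $s$ and the constant in the exponent does not.*

We will place $R$ at wealth levels where the DM likes risk, and $P$ at levels where the DM dislikes it. A *probe* is a finite positive measure $\alpha$ on the pairs $(t,\theta)$ with $0\le\theta\le\min\{t,1-t\}$. For $|z|\le1$, define
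$$\alpha[z]:=\int\tfrac12(\delta_{t+\theta z}+\delta_{t-\theta z})\,d\alpha,\qquad D_\alpha u(z):=\int\Delta_{\theta z}u(t)\,d\alpha,\qquad \|\alpha\|:=\int\theta^2d\alpha .$$
Thus $D_\alpha u(z)=\langle u,\alpha[z]\rangle-\langle u,\alpha[0]\rangle$. Inequalities involving $z$ are required for all $|z|\le1$.

**Proposition 5.2** *Assume Gap-ETH. There is a constant $c_0>0$, independent of $s$ and $\mathfrak U$, with the following property. Suppose that probes $\alpha,\beta$, a measure $\nu$, a utility $U\in\mathfrak U$, a gauge $\Gamma$ and a number $\tau>0$ satisfy*
$$\nu\ge\mathbb E\,\alpha[Z_s]+\beta[0],\qquad \langle U,\nu\rangle=V(\nu), \tag{5.1a}$$
$$D_\alpha U(z)\le\Gamma(z^2),\qquad D_\beta U(z)\le-C_0\Gamma(z^2), \tag{5.1b}$$
$$\mathbb E\,D_\alpha U(Z_s)\ge\Gamma\big((1-\eta)\sigma^2\big)+\tau. \tag{5.1c}$$
*Then $e(\mathfrak U,\epsilon)\ge c_0s$ for every $\epsilon\le\tau/(4|\nu|)$.*

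*Proof:* Dividing $\alpha,\beta,\nu,\Gamma,\tau$ by $|\nu|$, we may assume $|\nu|=1$. Let $\nu'=\nu-\mathbb E\alpha[Z_s]-\beta[0]$. Given a formula, build a market with three kinds of scenarios.

- With weight $d\nu'(t)$, every asset pays $t$.
- With weight $d\alpha(t,\theta)$, the outcome vector is $t\mathbf 1\pm\theta R$, with an independent fair sign.
- With weight $d\beta(t,\theta)$, it is $t\mathbf 1\pm\theta P$, again with an independent fair sign.

The outcome of a portfolio $x$ has the law $\nu_x=\nu'+\mathbb E\alpha[x^TR]+\mathbb E\beta[x^TP]$. If the formula is satisfiable, some $x$ has $\nu_x=\nu$. If it is far from satisfiable, then (5.1) and Lemma 5.1(b) give, for every $x$,
$$V(\nu_x)\le\langle U,\nu_x\rangle=V(\nu)-\mathbb ED_\alpha U(Z_s)+\mathbb ED_\alpha U(x^TR)+\mathbb ED_\beta U(x^TP)\le V(\nu)-\tau .$$

The set $\mathfrak U$ is equicontinuous. We can therefore replace $\nu',\alpha,\beta$ by finitely supported rational measures of total mass one, changing every portfolio value by at most $\epsilon/4$. This replacement does not depend on the formula. An $\epsilon$-optimal portfolio then has value at least $V(\nu)-5\epsilon/4$ in the first case, and at most $V(\nu)-15\epsilon/4$ in the second. A fixed finite net of $\mathfrak U$ and a fixed rational threshold separate the two cases in polynomial time.

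An $O(N^a)$ algorithm with $a\ge1$ thus solves the gap problem in time $O(2^{Aam/s})$, where $A$ is absolute. Gap-ETH gives $a\ge c_0s$. $\square$

### 5.2 Probes for a Single Utility

**Lemma 5.3** *Let $u$ be a utility.*

*(a) If $u$ is not convex, there is a probe $\beta^0$ such that $\beta^0[0]$ has a smooth density and $D_{\beta^0}u(z)\le-z^2$.*

*(b) If $u$ is not concave, there is a probe $\alpha^0$ with $(1-\eta/4)z^2\le D_{\alpha^0}u(z)\le z^2$.*

*For some $b_0>0$, these probes satisfy $|Dv(z)|\le b_0\|v\|_\infty z^2$ for every continuous $v$.*

*Proof:* Let $k\ge0$ be smooth with compact support in $(0,1)$. For small $y$, put $F_v(y)=\int v(t+y)k(t)\,dt$, so that $F_v''(y)=\int v(t+y)k''(t)\,dt$. For small $\theta$, the probe $k(t)\,dt\otimes\delta_\theta$ has $Dv(z)=\theta^2z^2F_v''(y)/2$ for some $|y|\le\theta$. This gives the last assertion.

If $u$ is not convex, its distributional second derivative is not nonnegative, so some $k$ has $F_u''(0)<0$. If $u$ is not concave, some $k$ has $F_u''(0)>0$. In each case, take $\theta$ small and multiply $k$ by a suitable constant. $\square$

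**Corollary 5.4** *Assume Gap-ETH, and let $u$ be neither convex nor concave. There are $\rho_0,c>0$ such that $e(\mathfrak U,\epsilon)\ge c/\epsilon$ whenever all members of $\mathfrak U$ lie within uniform distance $\rho_0$ of $u$.*

*Proof:* Take $\rho_0=\eta/(8b_0)$, $\alpha=\alpha^0$, $\beta=4C_0\beta^0$ and $\nu=\mathbb E\alpha[Z_s]+\beta[0]$. Let $U$ attain $V(\nu)$. Then
$$(1-3\eta/8)z^2\le D_\alpha U(z)\le(1+\eta/8)z^2,\qquad D_\beta U(z)\le-4C_0(1-\eta/8)z^2 .$$
So (5.1) holds with $\Gamma(v)=(1+\eta/8)v$ and $\tau=\eta/(2s)$. The mass $|\nu|$ does not depend on $s$. Take $s=\lfloor\eta/(8|\nu|\epsilon)\rfloor$, and use $e\ge1$ if this is zero. $\square$

The next lemma, proved in Appendix C, gives a stronger probe near a corner or cusp.

**Lemma 5.5** *Let $u$ be Hölder continuous of order $\gamma$ and satisfy the second inequality in (2.1). Let $I\subset(0,1)$ be an open interval containing $t_+$. There are $c_1,C_1>0$ such that, for all large $s$, some probe $\alpha$ of mass one and some gauge $\Gamma$ satisfy*
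$$D_\alpha u(z)\le\Gamma(z^2)\le C_1|z|^\gamma,\qquad \mathbb ED_\alpha u(Z_s)\ge\Gamma\big((1-\eta)\sigma^2\big)+c_1\sigma^\gamma ,$$
*and every $\alpha[z]$ is supported in $I$.*

*Proof:* (Theorem 2.1, lower bounds) Part (b) is Corollary 5.4. For part (c), take $\alpha,\Gamma$ from Lemma 5.5. Let $\beta=b\,\delta_{(t_-,\theta)}$ with $\theta$ small and fixed, so that $D_\beta u(z)\le-bc\theta^\gamma|z|^\gamma$. For a large constant $b$, (5.1) holds with $\nu=\mathbb E\alpha[Z_s]+\beta[0]$ and $\tau=c_1s^{-\gamma/2}$. Apply Proposition 5.2 with $s$ of order $\epsilon^{-2/\gamma}$. $\square$

## 6 Lagrangian Dual Problem and Lower Bounds under Ambiguity

In this section $\mathfrak U$ is given by (2.2) and satisfies (A1)–(A3). Such a set always contains utilities with corners, but that is not enough. Condition (5.1a) requires the chosen utility to be a worst case for the very law that tests it. We arrange this by duality.

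### 6.1 Structure of the Worst-Case Utilities

For $\lambda\in\mathbb R\times\mathbb R_+^M$, let
$$f_{\nu,\lambda}(t):=\nu([t,1])+\lambda_0+\sum_{i=1}^M\lambda_i\varphi^i(t),\qquad \psi(\nu,\lambda):=\int_0^1\min\{g_1f,g_2f\}\,dt-\lambda_0-\sum_{i=1}^M\lambda_ic_i ,$$
where $f=f_{\nu,\lambda}$. For $u\in\mathfrak U$, integration by parts gives
$$\langle u,\nu\rangle-\psi(\nu,\lambda)=\int_0^1\big(u'f-\min\{g_1f,g_2f\}\big)dt+\sum_{i=1}^M\lambda_i\Big(c_i-\int\varphi^idu\Big). \tag{6.1}$$
Every term on the right is nonnegative. By strong duality (Appendix A), $V(\nu)=\max_\lambda\psi(\nu,\lambda)$. Hence $u$ and $\lambda$ are both optimal for $\nu$ if and only if
$$u'=g_1\text{ a.e. on }\{f>0\},\qquad u'=g_2\text{ a.e. on }\{f<0\},\qquad \lambda_i\Big(c_i-\int\varphi^idu\Big)=0\quad(i\ge1). \tag{6.2}$$

The following lemma is the main structural fact. It is proved in Appendix D.

**Lemma 6.1** *Let $\mathfrak U$ be informative, and let $\nu_0$ be a measure with a continuous density. There are a measure $\mu^*$ and a pair $(u^*,\lambda)$, optimal for $\nu_0+\mu^*$, such that one of the following holds with $f=f_{\nu_0+\mu^*,\lambda}$.*

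*(I) On some interval $I$ inside a piece, $f=0$, the function $u^*$ is affine with $g_1<(u^*)'<g_2$, and $\mu^*$ has a density bounded away from zero.*

*(II) The measure $\mu^*$ has atoms $t_-,t_+\in(0,1)$. The left limit of $f$ at $t_+$ is positive and its right limit is negative. For some $c'>0$, $\Delta_hu^*(t_-)\le-c'h$ for all small $h>0$.*

Either alternative yields probes with a first-order gain.

**Lemma 6.2** *Let $\mathfrak U$ be informative, let $\nu_0$ have a continuous density, and let $Q\ge1$. There are $c_2,C_2>0$ such that, for all large $s$, there exist $u\in\mathfrak U$, probes $\alpha,\beta$, a gauge $\Gamma$ and a measure $\nu$ with $|\nu|\le C_2$ satisfying*
$$\nu\ge\nu_0+\mathbb E\alpha[Z_s]+\beta[0],\qquad\langle u,\nu\rangle=V(\nu), \tag{6.3a}$$
$$D_\alpha u(z)\le\Gamma(z^2),\qquad D_\beta u(z)\le-C_0\Gamma(z^2)-Q\|\beta\|z^2, \tag{6.3b}$$
$$\mathbb ED_\alpha u(Z_s)\ge\Gamma\big((1-\eta)\sigma^2\big)+c_2\sigma,\qquad C_0\|\alpha\|\le\|\beta\|\le1/Q. \tag{6.3c}$$

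*Proof:* We construct $u$, probes $\alpha^1,\beta^1$ of mass one and a gauge $\Gamma_1$ such that, for a constant $c\in(0,1)$ independent of $s$,
$$\begin{aligned}&D_{\alpha^1}u(z)\le\Gamma_1(z^2),&&\mathbb ED_{\alpha^1}u(Z_s)\ge\Gamma_1\big((1-\eta)\sigma^2\big)+c\sigma,\\ &D_{\beta^1}u(z)\le-c\,\Gamma_1(z^2)-Q\|\beta^1\|z^2,\qquad&&\|\beta^1\|\ge c.\end{aligned} \tag{6.4}$$
We also show that, for all $a,b\in(0,c]$, condition (6.3a) holds for $\alpha=a\alpha^1$, $\beta=b\beta^1$ and some $\nu$ of mass $|\nu_0+\mu^*|$. Since $\|\alpha^1\|,\|\beta^1\|\le1$, the lemma then follows with $b=\min\{c,1/Q\}$, $a=cb/C_0$ and $\Gamma=a\Gamma_1$.

*Case (II).* Take $u=u^*$. Choose $\rho>0$ such that $I=(t_+-\rho,t_++\rho)\subset(0,1)$, with $f\ge\rho$ on the left half of $I$ and $f\le-\rho$ on the right half. By (6.2), $u'$ passes from $g_1$ to $g_2$ at $t_+$. Hence $t_+\ne t_-$, and Lemma 5.5 with $\gamma=1$ supplies $\alpha^1$ and $\Gamma_1$.

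Let $\beta^1=\delta_{(t_-,\theta)}$ with a small fixed $\theta\le c'/(2Q)$. Then
$$D_{\beta^1}u(z)\le-c'\theta|z|\le-\tfrac12c'\theta|z|-Q\theta^2z^2 .$$
Since $\Gamma_1(z^2)\le C_1|z|$, this gives (6.4). Put
$$\nu=\nu_0+\mu^*-a\delta_{t_+}+a\,\mathbb E\alpha^1[Z_s].$$
The inequality in (6.3a) holds when $a\le\mu^*\{t_+\}$ and $b\le\mu^*\{t_-\}$. Passing from $\nu_0+\mu^*$ to $\nu$ changes $f$ only on $I$, and by at most $a$. For $a<\rho$, the conditions (6.2) persist, so $u$ is optimal for $\nu$.

*Case (I).* We first show that $u^*$ can be perturbed freely on a subinterval. For an interval $I'\subset I$, let $\mathcal N(I')\subset\mathbb R^M$ be the space of linear relations among the derivatives $(\varphi^i)'$ on $I'$. Shrink $I$ to a compact interval for which this space has maximal dimension. The space is then the same for the two halves $I_1,I_2$ of $I$.

On smooth functions with compact support inside $I_j$, the map
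$$v\mapsto\Big(\int\varphi^idv\Big)_i=-\Big(\int(\varphi^i)'v\,dt\Big)_i$$
has range $\mathcal N(I_j)^\perp$. Fix a linear right inverse of this map for $I_2$. It follows that there is $\rho>0$ with the following property. For every smooth $v$ supported inside $I_1$ with $|v'|\le3\rho$, there is a smooth $v_2$ supported inside $I_2$ such that $u=u^*+v+v_2$ satisfies the slope bounds and has the same integrals $\int\varphi^idu$ as $u^*$. Since $f=0$ on $I$, this $u$ satisfies (6.2). It is therefore optimal for $\nu:=\nu_0+\mu^*$.

Let $t_0$ be the midpoint of $I_1$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-2,2]$ and supported in $[-3,3]$. Take
$$v(t)=\chi\Big(\frac{t-t_0}r\Big)\Big(2\rho\sigma\cos\frac t\sigma-Q(t-t_0)^2\Big).$$
Then $|v'|\le2\rho+O(Qr)+O(\rho\sigma/r)$. So $v$ is admissible for a small fixed $r\le\sqrt\eta$ and all large $s$. For $|t-t_0|\le r$ and $|h|\le r$,
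$$\Delta_hu(t)=-2\rho\sigma\cos(t/\sigma)\big(1-\cos(h/\sigma)\big)-Qh^2 .$$

Choose a subinterval of $[t_0-r,t_0+r]$ whose length is at least $r$ and is a multiple of $2\pi\sigma$. On it, let $T$ and $T'$ have densities proportional to $1-\cos(t/\sigma)$ and $1+\cos(t/\sigma)$. Then $\mathbb E\cos(T/\sigma)=-1/2$ and $\mathbb E\cos(T'/\sigma)=1/2$. Let $\alpha^1$ be the law of $(T,r)$. Let $\beta^1$ be the law of $(T',\theta)$, where $\theta$ is independent and uniform on $[0,r]$, so that $\|\beta^1\|=r^2/3$. With $y=rz/\sigma$,
$$D_{\alpha^1}u(z)=\rho\sigma(1-\cos y)-Qr^2z^2,\qquad D_{\beta^1}u(z)=-\rho\sigma\Big(1-\frac{\sin y}y\Big)-Q\|\beta^1\|z^2 .$$

Define the gauge by $\Gamma_1(z^2)=\rho\sigma\min\{y^2/2,2\}$. This minimum is at least $1-\cos y$, and at most an absolute constant times $1-(\sin y)/y$. Moreover, $1-\cos y\ge y^2/2-y^4/24$ and $\mathbb EZ_s^4\le3\sigma^4$, so
$$\mathbb ED_{\alpha^1}u(Z_s)-\Gamma_1\big((1-\eta)\sigma^2\big)\ge\rho\sigma r^2\Big(\frac\eta2-\frac{r^2}8\Big)-Qr^2\sigma^2 .$$
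This proves (6.4) for large $s$. Finally, $\mathbb E\alpha^1[Z_s]$ and $\beta^1[0]$ are supported in $I$ and have densities at most $2/r$. Since the density of $\mu^*$ is bounded below on $I$, (6.3a) holds for all $a,b$ below a fixed constant. $\square$

### 6.2 Lower Bounds for the Robust Model

*Proof:* (Theorem 2.3, lower bounds) In both cases $u_\#$ is not convex. Let $\beta^0,b_0$ be given by Lemma 5.3 for $u_\#$, and let $L$ be a Lipschitz constant of $u_\#'$. Every probe $\alpha$ satisfies $|D_\alpha u_\#(z)|\le L\|\alpha\|z^2/2$.

Apply Lemma 6.2 with $\nu_0=\beta^0[0]$ and $Q=\max\{1,L,Lb_0\}$. Set
$$U=(1-\kappa)u_\#+\kappa u,\qquad\tilde\beta=\beta+L\|\beta\|\,\beta^0,\qquad\tilde\Gamma(v)=\kappa\Gamma(v)+\tfrac12(1-\kappa)L\|\alpha\|v .$$
We verify (5.1) for the set $\mathfrak U(\kappa)$, the probes $\alpha,\tilde\beta$ and the gauge $\tilde\Gamma$.

Since $L\|\beta\|\le1$, condition (5.1a) follows from (6.3a). The bound $D_\alpha U(z)\le\tilde\Gamma(z^2)$ is immediate. By (6.3b) and (6.3c),
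$$D_{\tilde\beta}u_\#(z)\le-\tfrac12L\|\beta\|z^2\le-\tfrac12C_0L\|\alpha\|z^2,$$
$$D_{\tilde\beta}u(z)\le-C_0\Gamma(z^2)-(Q-Lb_0)\|\beta\|z^2\le-C_0\Gamma(z^2).$$
Together these give (5.1b). Since $L\|\alpha\|\le1$, we also have
$$\mathbb ED_\alpha U(Z_s)-\tilde\Gamma\big((1-\eta)\sigma^2\big)\ge c_2\kappa\sigma-\sigma^2 .$$
So (5.1c) holds with $\tau=c_2\kappa\sigma/2$ whenever $\sigma\le c_2\kappa/2$.

Take $s=\lfloor(c_2\kappa/(8C_2\epsilon))^2\rfloor$. For a small constant $c_3>0$, the condition $\epsilon\le c_3\kappa^2$ ensures that $\sigma\le c_2\kappa/2$ and that $s$ is large enough for Lemma 6.2. Proposition 5.2 then gives
$$e(\mathfrak U(\kappa),\epsilon)=\Omega(\kappa^2/\epsilon^2)\qquad\text{for }\epsilon\le c_3\kappa^2 .$$
This proves (b). It also proves (a) in this range, where $1/\epsilon\le c_3\kappa^2/\epsilon^2$.

For $\epsilon>c_3\kappa^2$ we have $\kappa^2/\epsilon^2<1/(c_3\epsilon)$, so (a) needs only the bound $\Omega(1/\epsilon)$. Every member of $\mathfrak U(\kappa)$ is within distance $\kappa$ of $u_\#$. If $\kappa\le\rho_0$, Corollary 5.4 gives the bound. Otherwise $\epsilon>c_3\rho_0^2$, and $e\ge1$ suffices. $\square$

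*Proof:* (Theorem 2.2) For (a), apply Theorem 2.3(a) with $\kappa=1$ and $u_\#(t)=3t^2-2t^3$.

For (b), the objective is the expected value of $\underline u$. This function is the maximum of two functions with Lipschitz derivatives, so $\underline u+Lt^2$ is convex for some $L$. By (A1) and (A3), it has a convex corner in $(0,1)$, so it is not concave. Apply Theorem 2.1(a) and (b). $\square$

### 6.3 Concluding Remarks

Under Gap-ETH and (A1)–(A3), nonconcavity and ambiguity carry separate computational costs. A smooth S-shaped utility requires an exponent of order $1/\epsilon$, and informative ambiguity of size $\kappa$ adds a term of order $\kappa^2/\epsilon^2$. The lower bounds apply to every deterministic algorithm. In the worst case, no reformulation or family of cuts can improve on the linear programs of Section 4 by more than a constant factor in the exponent.

These results concern markets with many assets and make no prediction for a particular small instance. The constant factors in the exponents, and the transition near $\epsilon=\kappa^2$ in Theorem 2.3(b), remain undetermined.

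## A Hypothesis and Known Results used in the paper

**Gap-ETH** (Dinur (2016); Manurangsi and Raghavendra (2017)). There are constants $b,\delta\in(0,1)$ and $d\ge1$ for which the following holds. Consider 3-CNF formulas with $m$ clauses, in which each variable occurs in at most $d$ clauses. Call such a formula *far from satisfiable* if every assignment violates at least $\delta m$ clauses. Then no deterministic algorithm running in time $O(2^{bm})$ distinguishes satisfiable formulas from those that are far from satisfiable.

The usual statement assumes only that the number of clauses is linear in the number of variables. The bound on occurrences follows by the linear-size reduction of Papadimitriou and Yannakakis (1991). After halving $\delta$, we may assume that $m$ is a multiple of any fixed $s$, by adding clauses on new variables.

**Sums of signs.** A linear combination $X$ of independent fair signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Cauchy–Schwarz and Paley–Zygmund inequalities give
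$$\mathbb E|X|^3\le2(\mathbb EX^2)^{3/2},\qquad\Pr\{X^2\ge\tfrac12\mathbb EX^2\}\ge\tfrac1{12}. \tag{A.1}$$

**Strong duality.** Under (A1)–(A3), $V(\nu)=\max_\lambda\psi(\nu,\lambda)$, and the maximum is attained. This is Lagrange duality for finitely many affine constraints under a Slater condition. The proof of Theorem 4.1 in Hu, Bansal and Mehrotra (2015) applies to every finite $\nu$.

**Minimax theorem** (Sion (1958)). On a product of two compact convex sets, a function that is continuous and affine in each argument has equal min-max and max-min values.

## B Proof of Lemma 5.1

Let $\eta=\delta/(96d^2)$ and $C_0=384/\eta$.

*Construction.* Split the clauses into $s$ blocks of $B=m/s$ clauses. A *label* of a block is a $\pm1$ assignment to its variables that satisfies all its clauses. If some block has no label, the formula is unsatisfiable. Otherwise, create an asset $(j,a)$ for each block $j$ and each of its at most $8^B$ labels $a$. For $x\in\mathcal S_n$, put $W_j=\sum_ax_{j,a}$.

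Encode the labels of each block by distinct vectors in $\{0,1\}^{3B}$. Let $Y$ be uniform on $\{0,1\}^{3B}$, and let $\zeta_1,\dots,\zeta_s$ be independent fair signs. Set $R_{j,a}=\zeta_j(-1)^{a\cdot Y}$. These random variables are orthonormal, so $\mathbb E(x^TR)^2=\|x\|_2^2$.

For each variable $i$ and each pair of blocks $j<j'$ containing it, create a *link* $l$ with defect
$$y_l=\sum_ax_{j,a}\,a(i)-\sum_ax_{j',a}\,a(i),$$
where $a(i)$ is the value that $a$ gives to $i$. Each block meets at most $3Bd$ links. Color the links greedily with $6Bd$ colors, so that links of the same color share no block.

Define $P$ as follows. With probability $1/2$, let $P_{j,a}=\frac12(\zeta_j-\frac1s\sum_{j'}\zeta_{j'})$, so that
$$x^TP=\tfrac12\sum_j\zeta_j(W_j-1/s).$$
Otherwise, choose a uniform color, and let $x^TP=\sum_l\zeta_ly_l$, where $l$ runs over the links of that color and the $\zeta_l$ are independent fair signs. In both cases, the entries of $P$ lie in $[-1,1]$. The construction takes time $C_s2^{O(B)}$.

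*Proof of (a).* Put weight $1/s$ on the restriction of a satisfying assignment to each block. All $W_j$ equal $1/s$, all defects vanish, and $x^TR$ is distributed as $Z_s$.

*Proof of (b).* Let $E=\sum_j(W_j-1/s)^2$, so that $\|x\|_2^2\le\sum_jW_j^2=\sigma^2+E$. We claim that some $v\ge0$ satisfies
$$\|x\|_2^2\le(1-\eta)\sigma^2+16v,\qquad\Pr\{(x^TP)^2\ge v\}\ge\eta/24. \tag{B.1}$$

If $\|x\|_2^2\le(1-\eta)\sigma^2$, take $v=0$. If $E\ge\eta\sigma^2$, take $v=E/8$, and apply (A.1) to the first form of $P$.

In the remaining case, take $v=\eta\sigma^2/8$. The first inequality in (B.1) holds, and
$$\sum_j\Big(W_j^2-\sum_ax_{j,a}^2\Big)<2\eta/s. \tag{B.2}$$
Call block $j$ *good* if $W_j\ge1/(2s)$ and some label $a_j$ carries at least $3W_j/4$. Since $E<\eta/s$, at most $4\eta s$ blocks have $W_j<1/(2s)$. Every other block that is not good contributes at least $1/(16s^2)$ to (B.2). So at most $36\eta s$ blocks are not good, and they contain at most $\delta m/2$ clauses.

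Give each variable its value in $a_j$ for some good block $j$ containing it, if there is one, and an arbitrary value otherwise. This assignment violates at least $\delta m/2$ clauses in good blocks. Each of these clauses contains a variable on which the labels of two good blocks disagree. Hence there are at least $\delta m/(2d)$ such variables.

A good block $j$ containing $i$ has $a_j(i)\sum_ax_{j,a}a(i)\ge W_j/2\ge1/(4s)$. So each of these variables gives a link with $|y_l|\ge1/(2s)$. The average number of such links per color is at least $\delta s/(12d^2)=8\eta s$, and no color has more than $s$ links. At least a fraction $4\eta$ of the colors therefore have at least $4\eta s$ such links. For these colors, $\sum_ly_l^2\ge\eta\sigma^2$. By (A.1), $\Pr\{(x^TP)^2\ge\eta\sigma^2/2\}\ge\eta/6$, which proves (B.1).

A gauge is subadditive. Jensen's inequality and (B.1) now give
$$\mathbb E\Gamma\big((x^TR)^2\big)\le\Gamma(\|x\|_2^2)\le\Gamma\big((1-\eta)\sigma^2\big)+16\Gamma(v)\le\Gamma\big((1-\eta)\sigma^2\big)+C_0\,\mathbb E\Gamma\big((x^TP)^2\big).\qquad\square$$

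## C Proof of Lemma 5.5

Let $b$ be the Hölder constant, and fix $r>0$ with $[t_+-2r,t_++2r]\subset I$. Let $Y$ have a smooth density supported in $[-1,1]$. For $\sigma<r$ and $|t-t_+|\le r$, put $F(t)=\mathbb Eu(t+\sigma Y)$. The derivatives of the density integrate to zero, so for a constant $B$,
$$|F-u|\le b\sigma^\gamma,\qquad|F''|\le B\sigma^{\gamma-2},\qquad|F'''|\le B\sigma^{\gamma-3}.$$

Fix $A$ with $cA^\gamma\ge2b+1$, and put $h=A\sigma$. For large $s$, (2.1) gives $\Delta_hF(t)\ge\sigma^\gamma$ at some $t$ with $|t-t_+|\le h$. Hence $F''\ge2\sigma^{\gamma-2}/A^2$ at some point within $2h\le r/2$ of $t_+$.

Let $\varrho(t)=r-|t-t_+|$, and let $t_0$ maximize $\varrho F''$ on $[t_+-r,t_++r]$. The maximum is at least $r\sigma^{\gamma-2}/A^2$. Therefore
$$q:=F''(t_0)\ge\sigma^{\gamma-2}/A^2,\qquad\varrho(t_0)\ge r/(A^2B).$$
Put $\theta=\eta r/(8A^2B)$, so that $\theta\le\eta\varrho(t_0)/8$. For $|y|\le\theta$, the choice of $t_0$ gives
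$$F''(t_0+y)\le\frac{q\,\varrho(t_0)}{\varrho(t_0+y)}\le\frac q{1-\eta/8}\le(1+\eta/4)\,q .$$

Let $\alpha$ be the law of $(t_0+\sigma Y,\theta)$. Every $\alpha[z]$ is supported in $I$, and
$$D_\alpha u(z)=\Delta_{\theta z}F(t_0)\le\Gamma(z^2),\qquad\Gamma(v):=\min\big\{\tfrac12(1+\eta/4)q\theta^2v,\ bv^{\gamma/2}\big\}.$$
Taylor's formula and (A.1) give $\mathbb ED_\alpha u(Z_s)\ge q\theta^2\sigma^2/2-B\theta^3\sigma^\gamma/3$. Consequently,
$$\mathbb ED_\alpha u(Z_s)-\Gamma\big((1-\eta)\sigma^2\big)\ge\theta^2\sigma^\gamma\Big(\frac{3\eta}{8A^2}-\frac{B\theta}3\Big)\ge\frac{\eta\theta^2}{3A^2}\,\sigma^\gamma .\qquad\square$$

## D Proof of Lemma 6.1

*Step 1. A comparison function.* Every $u\in\mathfrak U$ satisfies $u\ge\underline u$ and $u\ne\underline u$. By compactness,
$$d_0:=\min_{u\in\mathfrak U}\max_{[0,1]}(u-\underline u)>0 .$$
Choose a continuous piecewise linear $w$ with $\|w-\underline u\|_\infty<d_0/2$, whose slope lies strictly between $g_1$ and $g_2$ and jumps down at every knot. To obtain $w$, approximate $\underline u'$ in $L^1$ by a step function strictly between the bounds, and alter it on short intervals next to the knots.

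For $u\in\mathfrak U$, let $\mathcal C(u)$ be the set of maximizers of $u-w$. The maximum exceeds $d_0/2$, while $u-w<d_0/2$ at $0$ and $1$. So $\mathcal C(u)$ is a compact subset of $(0,1)$.

*Step 2. A family of saddle points.* For $t\in[0,1]$, let $u_t$ attain
$$H(t):=\min_{u\in\mathfrak U}\big\{\max(u-w)+u(t)+\langle u,\nu_0\rangle\big\}.$$
By the minimax theorem and strong duality,
$$H(t)=\max_{\mu,\lambda}\Psi_t(\mu,\lambda),\qquad\Psi_t(\mu,\lambda):=\psi(\nu_0+\delta_t+\mu,\lambda)-\langle w,\mu\rangle ,$$
where $\mu$ ranges over probability measures. The set $\Lambda(t)$ of maximizers is nonempty, and it is convex because $\Psi_t$ is concave. For $(\mu,\lambda)\in\Lambda(t)$,
$$H(t)=\Psi_t(\mu,\lambda)\le\langle u_t,\nu_0+\delta_t+\mu\rangle-\langle w,\mu\rangle\le H(t).$$
Hence $\mu$ is carried by $\mathcal C(u_t)$, and $(u_t,\lambda)$ is optimal for $\nu_0+\delta_t+\mu$. We will take $u^*=u_t$ and $\mu^*=\delta_t+\mu$ for a suitable $t$ and $(\mu,\lambda)$.

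Write $f=f_{\nu_0+\delta_t+\mu,\lambda}$. Every $r\in\mathcal C(u_t)$ satisfies $f(r-)\le0\le f(r+)$. Indeed, if $f(r+)<0$, then (6.2) gives $u_t'=g_2>w'$ just to the right of $r$, which contradicts maximality. The other side is symmetric.

If $r$ is not a knot, then $f(r+)-f(r-)=-(\mu+\delta_t)\{r\}$. Therefore
$$(\mu+\delta_t)\{r\}=0\quad\text{and}\quad f(r)=0\qquad\text{for every }r\in\mathcal C(u_t)\text{ that is not a knot}. \tag{D.1}$$

*Step 3. Alternative (I).* Suppose that, for some $t$ and some $(\mu,\lambda)\in\Lambda(t)$, the measure $\mu$ has mass outside the knots. Write $\mathcal C=\mathcal C(u_t)$. By (D.1), there is an interval $[a,b]$ inside a piece, not containing $t$, with $a,b\in\mathcal C$ and $\mu([a,b])>0$.

On this interval $f(r)=\mu([r,1])+\ell(r)$, where $\ell$ is $C^1$. By (D.1),
$$\mu([r,r'])=\ell(r')-\ell(r)\qquad\text{for }r<r'\text{ in }\mathcal C\cap[a,b].$$
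So $\ell'$ integrates to zero over each component of $[a,b]\setminus\mathcal C$, and its integral over $\mathcal C\cap[a,b]$ is positive. Hence some component of the open set $\{\ell'>0\}\cap(a,b)$ contains two points $r<r'$ of $\mathcal C$.

No component of $[a,b]\setminus\mathcal C$ lies between these points, since $\ell'$ would have a positive integral over it. Thus $[r,r']\subset\mathcal C$. On $[r,r']$ we have $f=0$, the difference $u_t-w$ is constant, and $\mu$ has the continuous positive density $\ell'$. Alternative (I) holds on any subinterval where $w$ is affine.

*Step 4. Alternative (II).* Suppose now that, for every $t$ and every $(\mu,\lambda)\in\Lambda(t)$, the measure $\mu$ is carried by the knots. At an atom $t_-$ of $\mu$, the function $u_t-w$ is maximal. So, for small $h$,
$$\Delta_hu_t(t_-)\le\Delta_hw(t_-)=-c'h\qquad\text{with }c'>0 .$$
It remains to find $t\in(0,1)$ and $(\mu,\lambda)\in\Lambda(t)$ with
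$$f(t-)>0>f(t+). \tag{D.2}$$
Suppose that there are none.

The sets $\Lambda(t)$ lie in a common bounded subset of a finite-dimensional space. Indeed, (6.1) with $u=\hat u$ and $\psi=V\ge0$ bounds $\lambda_1,\dots,\lambda_M$. Since $\int g_1<1<\int g_2$, condition (6.2) prevents $f$ from being everywhere positive or everywhere negative, and this bounds $\lambda_0$. The graph of $\Lambda$ is closed, because $\Psi$ and $H$ are continuous.

Put $k=f_{\nu_0+\mu,\lambda}$, so that $f=k+\mathbf 1_{[0,t]}$. The function $k$ is affine in $(\mu,\lambda)$ and uniformly continuous on each piece. For $t$ in a piece, the failure of (D.2) means that
$$k(t)\ge0\qquad\text{or}\qquad k(t)\le-1 .$$
By convexity, the same inequality holds throughout $\Lambda(t)$. By boundedness and the closed graph, each inequality holds on a relatively closed set of $t$. A piece is connected, so one of the two holds on the whole piece. Call the piece *positive* in the first case and *negative* in the second.

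Suppose a knot $t$ has a positive piece on its left and a negative piece on its right. Limits from the two sides give elements of $\Lambda(t)$ whose functions satisfy $f_1(t-)\ge1$ and $f_2(t+)\le-1$. By (6.2), $u_t'=g_1$ just to the left of $t$, and $u_t'=g_2$ just to the right. Applying (6.2) again gives $f_2(t-)\ge0\ge f_1(t+)$. The midpoint of these two elements then satisfies (D.2), a contradiction. So all negative pieces precede all positive pieces.

The function $H$ is Lipschitz. Let it be differentiable at a point $t$ of a piece, and fix $(\mu,\lambda)\in\Lambda(t)$. The function $t'\mapsto\Psi_{t'}(\mu,\lambda)$ lies below $H$ and touches it at $t$. Its derivative at $t$ is
$$\min_{i=1,2}g_i(t)\big(k(t)+1\big)-\min_{i=1,2}g_i(t)k(t).$$
Thus $H'=g_2$ a.e. on the negative pieces, and $H'=g_1$ a.e. on the positive pieces. Since $H(1)-H(0)=1$, it follows that $H-H(0)=\overline u$.

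On the other hand, $H(t)\le H(0)+u_0(t)$ for all $t$. Hence $u_0\ge\overline u$, and so $u_0=\overline u$. But (A3) gives $\hat u<\overline u$ on $(0,1)$, and $\mathcal C(\hat u)\subset(0,1)$. So $\hat u$ has a strictly smaller objective than $u_0$ in the definition of $H(0)$. This contradiction proves (D.2), and alternative (II) holds with $t_+=t$. $\square$
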